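\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,times,url,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black,urlcolor=blue]{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}

\title{A Short Proof of the High-Order Oracle Complexity\\ of Strongly Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the theorem of \citet{KS20}: in high dimension, a deterministic $k$-th order method needs on the order of $\left(\frac{\mu_kD^{k-1}}{\lambda}\right)^{\frac{2}{3k+1}}+\log\log\left(\frac1\epsilon\right)$ queries to minimize, to accuracy $\epsilon$ and from initial distance $D$, a $\lambda$-strongly convex function with a $\mu_k$-Lipschitz $k$-th derivative. Earlier proofs fix a hard function and spend most of their effort estimating its minimizer. We fix the minimizer, and weight the terms of the function so that the gradient telescopes to zero there. The theorem then comes down to checking one inequality for two explicit sequences. The same argument covers low dimensions, and we include a direct proof of the matching upper bound.
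\end{abstract}

\section{Introduction}

How much can an optimization method gain from seeing many derivatives of its objective? The oracle model of \citet{NY83} makes this question precise, by charging the method for each point at which it evaluates derivatives and for nothing else. For convex functions with a Lipschitz $k$-th derivative, the number of points needed scales as $\epsilon^{-2/(3k+1)}$. The lower bound is due to \citet{ASS19}, and the upper bound to a line of work running from \citet{MS13} to \citet{KG22} and \citet{CHJJS22}.

When the function is also $\lambda$-strongly convex and $k\geq2$, the dependence on $\epsilon$ almost disappears, but a polynomial dependence on the initial distance $D$ remains. \citet{ASS19} for $k=2$, and \citet{KS20} for all $k$, proved the lower bound
\[
\Omega\left(\left(\frac{\mu_kD^{k-1}}{\lambda}\right)^{\frac{2}{3k+1}}+\log\log\left(\frac1\epsilon\right)\right),
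\]
where $\mu_k$ is the Lipschitz constant of the $k$-th derivative. \citet{BB25} extended it to H\"older smooth, uniformly convex functions. These three proofs, the only ones we know of, follow the same plan. They take a regularized high-order version of the chain function of \citet{Nes18}, for whose minimizer no formula is available, and study that minimizer through a nonlinear recurrence. In \citet[Lemmas 4--7]{KS20} this means proving that its coordinates are nonnegative and monotone, bounding the first one from both sides, locating the index where linear decay gives way to doubly exponential decay, bounding the tail from both sides, and bounding the norm. The first term alone can also be derived by regularizing a hard convex function, but that reduction presupposes the convex lower bound and does not give the second term.

The proof in this note needs no analysis of an unknown minimizer. We give each link of the chain a weight in $(0,1]$. Such weights do not harm convexity, smoothness, or the way the chain hides information. They do provide one free parameter per link, which is enough to place the minimizer at any sufficiently steep decreasing sequence. An arithmetic progression then yields the first term of the bound, and a doubly exponential sequence yields the second.

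The chain, its smoothness estimate and the adversarial choice of directions are taken from the works above, and we reprove what we need. Our two sequences imitate the two kinds of decay found there. Building a hard function around prescribed points also has precedents, such as the interpolation-based first-order bounds of \citet{DT22}, and the multiscale construction of \citet{Bai26} for the case where the orders of smoothness and uniform convexity agree. What is new, to our knowledge, is the use of weights to prescribe the minimizer of the high-order chain.

\section{Main results}

Fix an integer $k\geq2$ and positive $\lambda,\mu_k,D,\epsilon$. A query at $x\in\reals^d$ reveals $f(x),\nabla f(x),\dots,\nabla^kf(x)$. An algorithm consists of a starting point $x^1$ and deterministic rules which map any answers at $x^1,\dots,x^{t-1}$ to the next point $x^t$. It may know all the parameters. We call $f:\reals^d\to\reals$ \emph{admissible} if it is $\lambda$-strongly convex and $k$ times differentiable, $\nabla^kf$ is $\mu_k$-Lipschitz in the operator norm, and its minimizer $x^*$ satisfies $\norm{x^1-x^*}\leq D$.

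The problem has a natural unit of length,
\[
r:=\left(\frac{k!\,2^{\frac{k+3}{2}}\lambda}{\mu_k}\right)^{\frac1{k-1}},
\]
and the two terms of the bound are
\begin{align*}
A&:=\left(\frac Dr\right)^{\frac{2(k-1)}{3k+1}}=\left(\frac{\mu_kD^{k-1}}{2^{\frac{k+3}2}k!\,\lambda}\right)^{\frac2{3k+1}},\\
B&:=\log_k\log\left(\frac{\lambda r^2}{2\epsilon}\right)=\log_k\log\left(\left(\frac{(4\cdot k!)^2\lambda^{k+1}}{\mu_k^2}\right)^{\frac1{k-1}}\cdot\frac1\epsilon\right).
\end{align*}
The following assumption gives $A>1$ and $B>0$.

\begin{assumption}\label{as:main}
\begin{enumerate}
\item (Distant start) $D>\sqrt3\,r$.
\item (High accuracy) $\epsilon<\lambda r^2/8$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:lower}
Suppose Assumption \ref{as:main} holds and $d\geq2(A+B)$. For every algorithm there is an admissible $f:\reals^d\to\reals$ such that $f(x^T)-f(x^*)\leq\epsilon$ only if
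\[
T\geq\frac{A+B}{3}~.
\]
In particular, for some $c_k>0$ depending on $k$ alone,
\[
T\geq c_k\left(\left(\frac{\mu_kD^{k-1}}{\lambda}\right)^{\frac2{3k+1}}+\log\log\left(\frac{\lambda^{\frac{k+1}{k-1}}}{\mu_k^{\frac2{k-1}}}\cdot\frac1\epsilon\right)\right)
\]
whenever the right-hand side is defined.
\end{theorem}

This contains Theorem 1 of \citet{KS20}, including its dependence on $k$. That theorem assumes the two conditions above together with a further lower bound on $D$. Its conclusion has $D/\sqrt3$ in place of $D$ in the first term, and an unspecified absolute constant in place of $1/3$.

For completeness we also show that the bound is attained.

\begin{theorem}\label{thm:upper}
Suppose Assumption \ref{as:main} holds. In every dimension there is an algorithm which, on every admissible $f$, achieves $f(x^T)-f(x^*)<\epsilon$ for some $T\leq C_kA+2B$, where $C_k$ depends on $k$ alone.
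\end{theorem}

\begin{remark}
Other values of $D$ and $\epsilon$ are covered by increasing $D$ or decreasing $\epsilon$. Compared with Theorem 2 of \citet{KS20}, there is no extra logarithmic factor and no dependence on the size of the derivatives at $x^*$. This sharper rate is known; see \citet{SJM21} and \citet[Eq.~(11)]{KGDAT22}.
\end{remark}

Finally, when the dimension is below $A$, the lower bound becomes linear in $d$.

\begin{assumption}\label{as:low}
\begin{enumerate}
\item (Nontrivial accuracy) $\epsilon<\lambda D^2/16$.
\item (Few dimensions) $1\leq d\leq A$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:low}
Suppose Assumption \ref{as:low} holds. For every algorithm there is an admissible $f:\reals^d\to\reals$ such that $f(x^T)-f(x^*)\leq\epsilon$ only if $T>d/4$.
\end{theorem}

Both lower bounds use a rotation of
\[
\frac12\norm{x}^2-s_1x_1+\sum_{i=1}^{n-1}\frac{w_i}{k+1}|x_i-x_{i+1}|^{k+1}~.
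\]
Think of $n$ beads joined by springs. The first bead is pulled with force $s_1$, and each bead is drawn toward the origin with a force equal to its position. For the beads to rest at $a_1>\dots>a_n>0$, the $i$-th spring must carry the load $a_{i+1}+\dots+a_n$ of the beads behind it while stretched by $a_i-a_{i+1}$. This determines its stiffness $w_i$, and smoothness asks only that $w_i\leq1$. For the upper bound, we halve the error repeatedly by an accelerated method until it is a small constant, and then take regularized Taylor steps.

Section \ref{sec:lower} proves Theorem \ref{thm:lower} and uses nothing from the later sections. Section \ref{sec:upper} proves Theorem \ref{thm:upper}. Appendix \ref{app:low} proves Theorem \ref{thm:low} and checks that it contains Theorem 3 of \citet{KS20}.

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

Subsection \ref{sub:function} builds a function with a given minimizer, subsection \ref{sub:oracle} hides that minimizer from the algorithm, and subsection \ref{sub:choose} chooses it.

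We first fix the units. Replacing $f$ by $x\mapsto f(x^1+rx)/(\lambda r^2)$ gives an equivalent problem, with $D/r$ and $\epsilon/(\lambda r^2)$ in place of $D$ and $\epsilon$, and with the same $A$ and $B$. So for the rest of the note we assume
\[
x^1=0,\qquad\lambda=r=1,\qquad\mu_k=k!\,2^{\frac{k+3}2},\qquad A=D^{\frac{2(k-1)}{3k+1}},\qquad B=\log_k\log\frac1{2\epsilon}~.
\]

\subsection{Weighted function}\label{sub:function}

Given $a_1>\dots>a_n>0$, write $s_i=a_i+\dots+a_n$ and $s_{n+1}=0$. Call the sequence \emph{steep} if
\[
w_i:=\frac{s_{i+1}}{(a_i-a_{i+1})^k}\leq1\qquad\text{for all }i<n~.
\]
For a steep sequence and orthonormal $v_1,\dots,v_n\in\reals^d$, put $u_i=v_i-v_{i+1}$ and
\begin{equation}\label{eq:f}
f(x)=\frac12\norm{x}^2-s_1\inner{v_1,x}+\sum_{i=1}^{n-1}w_i\,g(\inner{u_i,x}),\qquad g(\tau)=\frac{|\tau|^{k+1}}{k+1}~.
\end{equation}

\begin{lemma}\label{lem:function}
The function $f$ is $1$-strongly convex, its minimizer is $x^*=\sum_{i=1}^na_iv_i$, and $\nabla^kf$ is $\mu_k$-Lipschitz.
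\end{lemma}

\begin{proof}
Strong convexity holds because $g$ is convex and $w_i>0$. Since $w_i\,g'(a_i-a_{i+1})=s_{i+1}$,
\[
\nabla f\Big(\sum_{i=1}^na_iv_i\Big)=\sum_{i=1}^na_iv_i-s_1v_1+\sum_{i=1}^{n-1}s_{i+1}(v_i-v_{i+1})=\sum_{i=1}^n(a_i-s_i+s_{i+1})v_i=0~.
\]
For smoothness, note that $g^{(k)}(\tau)$ is $k!\,\tau$ or $k!\,|\tau|$, that $\norm{u_i}=\sqrt2$, and that $\sum_i\inner{u_i,z}^2\leq4\norm z^2$ for all $z$ by Bessel's inequality. The first two terms of $f$ have a constant $k$-th derivative. Hence for unit vectors $z_1,\dots,z_k$, using $w_i\leq1$ and then Cauchy--Schwarz,
\[
\left|\big(\nabla^kf(x)-\nabla^kf(y)\big)[z_1,\dots,z_k]\right|
\leq k!\,2^{\frac{k-1}2}\sum_{i=1}^{n-1}|\inner{u_i,x-y}|\,|\inner{u_i,z_1}|
\leq k!\,2^{\frac{k+3}2}\norm{x-y}~.\qedhere
\]
\end{proof}

\subsection{Oracle complexity}\label{sub:oracle}

\begin{proposition}\label{prop:oracle}
Let $a_1,\dots,a_n$ be steep and $d\geq2n-1$. For every algorithm there are orthonormal $v_1,\dots,v_n$ such that its run on the function in \eqref{eq:f} satisfies
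\[
f(x^t)-f(x^*)\geq\frac12\sum_{i=t}^na_i^2\qquad\text{for all }t\leq n~.
\]
\end{proposition}

\begin{proof}
Let $f_t$ be given by \eqref{eq:f} with the sum restricted to $i<t$, so that $f_t$ involves only $v_1,\dots,v_t$. For $t=1,\dots,n$, once the algorithm has produced $x^t$, choose a unit vector $v_t$ orthogonal to $v_1,\dots,v_{t-1}$ and to $x^1,\dots,x^t$. As $x^1=0$, these are at most $2n-2$ linear constraints. Then answer the query as if the function were $f_t$.

At the end, $\inner{v_i,x^t}=0$ whenever $i\geq t$. Since $g$ and its first $k$ derivatives vanish at $0$, the difference $f-f_t=\sum_{i\geq t}w_i\,g(\inner{u_i,\cdot})$ and its first $k$ derivatives vanish at $x^t$. So every answer was correct for $f$, and $x^1,\dots,x^n$ is the run on $f$. By strong convexity,
\[
f(x^t)-f(x^*)\geq\frac12\norm{x^t-x^*}^2\geq\frac12\sum_{i=t}^n\inner{v_i,x^t-x^*}^2=\frac12\sum_{i=t}^na_i^2~.\qedhere
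\]
\end{proof}

\subsection{Choosing the minimizer and concluding}\label{sub:choose}

\begin{lemma}\label{lem:sequences}
Let $n\geq1$.
\begin{enumerate}
\item If $n\leq A$, the sequence $a_i=h(n+1-i)$, with $h>0$ chosen so that $\norm a=D$, is steep and has $a_n\geq1$.
\item The sequence $a_1=1$, $a_{i+1}=(a_i/2)^k$ is steep, and has $\norm a\leq\frac43$ and $a_n^2>\exp(-k^{n+1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item We have $n^{\frac{3k+1}2}\leq D^{k-1}\leq(hn^{3/2})^{k-1}$, so $h^{k-1}\geq n^2$. Thus $s_{i+1}\leq n^2h\leq h^k$ and $a_n=h\geq1$.
\item We have $a_{i+1}\leq a_i/4$, so $\norm a\leq s_1\leq\frac43$ and
\[
s_{i+1}\leq\frac43\left(\frac{a_i}2\right)^k\leq\left(\frac{3a_i}4\right)^k\leq(a_i-a_{i+1})^k~.
\]
Also $a_n=2^{-(k+k^2+\dots+k^{n-1})}>2^{-2k^{n-1}}$, and hence $a_n^2>2^{-4k^{n-1}}>\exp(-k^{n+1})$.\qedhere
\end{enumerate}
\end{proof}

By \lemref{lem:function} and Proposition \ref{prop:oracle}, a steep sequence of length $n\leq A+B$ with $\norm a\leq D$ and $a_n^2>2\epsilon$ gives an admissible function on which accuracy $\epsilon$ requires $T\geq n+1$.

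If $B\leq2A$, take the first sequence with $n=\lfloor A\rfloor$. Then $a_n^2\geq1>2\epsilon$, so $T>A\geq(A+B)/3$.

If $B>2A$, then $B>2$, and we take the second sequence with $n=\lfloor B\rfloor-1$. Then $\norm a\leq\frac43<D$ and $a_n^2>\exp(-k^B)=2\epsilon$, so $T\geq\lfloor B\rfloor\geq B/2>(A+B)/3$.

The second form of the bound follows by dropping the factor $(4\cdot k!)^{2/(k-1)}\geq1$ inside the logarithms and absorbing the other factors that depend on $k$ into $c_k$. This proves Theorem \ref{thm:lower}.\qed

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Subsections \ref{sub:halving} and \ref{sub:taylor} analyze the two routines of the algorithm, and subsection \ref{sub:combine} assembles them. We keep the units of Section \ref{sec:lower}, and write $E(x)=f(x)-f(x^*)$ and $L=\mu_k/k!=2^{(k+3)/2}$. One query at $y$ gives the degree $k$ Taylor polynomial $P_y$ of $f$, and by Taylor's theorem
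\begin{equation}\label{eq:taylor}
|f(u)-P_y(u)|\leq\frac L{k+1}\norm{u-y}^{k+1},\qquad\norm{\nabla f(u)-\nabla P_y(u)}\leq L\norm{u-y}^k~.
\end{equation}
Ties between minimizers below are broken by any fixed rule.

\subsection{Halving the error}\label{sub:halving}

We use the acceleration of \citet{MS13} with the momentum damping of \citet{CHJJS22}, and confine the steps to a ball as in \citet{CJJJLST20}. The closest analysis is that of \citet[Lemmas 2.2 and 4.2]{Dor26}, who also charges each damped step a fixed amount of potential, and also works with phases that halve the error. Here all parameters are constant within a phase.

\begin{lemma}\label{lem:halving}
Given points $x,z$ and numbers $\Delta,R>0$ with $E(x)\leq\Delta$ and $\norm{z-x^*}\leq R$, one can find a point of error at most $\Delta/2$ using at most $13N$ queries, where $N=\big\lceil(2LR^{k+1}/\Delta)^{\frac2{3k+1}}\big\rceil$.
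\end{lemma}

\begin{proof}
Set $\theta=1/N$, $\eta=\theta^2R^2/\Delta$ and $\rho=\theta^{3/2}R$, so that $\eta L\rho^{k-1}\leq\frac12$. We repeat the following step $4N$ times. Query $y=(1-\theta)x+\theta z$, and let $u$ minimize $\eta P_y(u)+\frac12\norm{u-y}^2$ over the ball $\norm{u-y}\leq\rho$. By first-order optimality, there is $\gamma\in(0,1]$ such that
\[
u-y+\gamma\eta\nabla P_y(u)=0,\qquad\text{and either }\gamma=1\text{ or }\norm{u-y}=\rho~.
\]
Query $G=\nabla f(u)$, and replace $x,z$ by $x'=(1-\gamma)x+\gamma u$ and $z'=z-\gamma\eta G/\theta$.

By \eqref{eq:taylor}, $\norm{u-y+\gamma\eta G}\leq\frac12\norm{u-y}$. The tangent plane of $f$ at $u$ lies below $f$ at both $x$ and $x^*$. Averaging these two inequalities with weights $1-\theta$ and $\theta$ gives
\[
E(u)\leq(1-\theta)E(x)+\inner{G,u-y}+\theta\inner{G,z-x^*}~.
\]
Therefore the potential $\Phi=2\eta E(x)+\theta^2\norm{z-x^*}^2$ satisfies
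\begin{align*}
\Phi'-\Phi&\leq2\gamma\eta\big(E(u)-E(x)\big)-2\gamma\eta\theta\inner{G,z-x^*}+\gamma^2\eta^2\norm G^2\\
&\leq-2\gamma\eta\theta E(x)+\norm{u-y+\gamma\eta G}^2-\norm{u-y}^2\\
&\leq-2\gamma\eta\theta E(x)-\tfrac34\norm{u-y}^2~.
\end{align*}
If $E(x)>\Delta/2$, the step lowers $\Phi$ by at least $\frac34\theta^3R^2$: the first term does so when $\gamma=1$, and the second when $\norm{u-y}=\rho$. Initially $\Phi\leq3\theta^2R^2$. So if all $4N$ steps begin with $E(x)>\Delta/2$, they end with $\Phi=0$, and hence with $E(x)=0$. In any case one of the $4N+1$ values of $x$ has error at most $\Delta/2$. We query them all and return the best, for a total of $12N+1$ queries.
\end{proof}

\subsection{Regularized Taylor steps}\label{sub:taylor}

Let $S(y)$ be a minimizer of the coercive function $u\mapsto P_y(u)+\frac L{k+1}\norm{u-y}^{k+1}$. Steps of this kind and their local convergence are standard \citep{Nes21,DN22}.

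\begin{lemma}\label{lem:taylor}
Let $q=\frac{k+1}2$. For every $y$, we have $E(S(y))\leq L\norm{y-x^*}^{k+1}$ and $2^8E(S(y))\leq(2^8E(y))^q$.
\end{lemma}

\begin{proof}
By \eqref{eq:taylor}, the function being minimized is at least $f$ everywhere, and at $x^*$ it is at most $f(x^*)+\frac{2L}{k+1}\norm{y-x^*}^{k+1}$. This proves the first claim. Since $\norm{y-x^*}^2\leq2E(y)$ and $L=2^{q+1}$, it follows that $2^8E(S(y))\leq2^{2q+9}E(y)^q$. Finally, $2q+9\leq8q$ because $q\geq\frac32$.
\end{proof}

\subsection{Assembling the algorithm}\label{sub:combine}

Start from $x=S(0)$ and $\Delta=LD^{k+1}$, so that $E(x)\leq\Delta$ by \lemref{lem:taylor}. As long as $\Delta>2^{-9}$, replace $x$ by the output of \lemref{lem:halving} and halve $\Delta$. In that lemma we take $(z,R)=(0,D)$ while $2\Delta\geq D^2$. After that we take $(z,R)=(x,\sqrt{2\Delta})$, which is valid by strong convexity and is the usual restart \citep{GDGVSU18}.

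In both stages $R^{k+1}/\Delta\leq2D^{k-1}$. This ratio doubles in each round of the first stage, and shrinks by the factor $2^{(k-1)/2}$ in each round of the second. So, before rounding up, the values of $N$ form two geometric series, each with sum $\mathcal O_k(A)$. Rounding adds at most one per round, and there are $\mathcal O_k(1+\log D)=\mathcal O_k(A)$ rounds.

We now have $2^8E(x)\leq\frac12$. By \lemref{lem:taylor}, $j$ applications of $S$ bring the error to at most $2^{-8}\cdot2^{-q^j}$. This is below $\epsilon$ for $j=\lceil\log_q\log_2\frac1{2\epsilon}\rceil$, and $q\geq\sqrt k$ gives $j\leq2B+3$. Since $A>1$, the total is at most $C_kA+2B$.\qed

\appendix

\section{Proof of Theorem \ref{thm:low}}\label{app:low}

Work in the units of Section \ref{sec:lower} and let $n=\lceil d/2\rceil$, so that $2n-1\leq d$ and $n\leq A$. Apply Proposition \ref{prop:oracle} to the first sequence of \lemref{lem:sequences}. The resulting function is admissible by \lemref{lem:function}. If $t\leq d/4$, then $t\leq n/2$, so $m:=n+1-t\geq n/2$ and
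\[
f(x^t)-f(x^*)\geq\frac12\sum_{i=t}^na_i^2=\frac{D^2}2\cdot\frac{m(m+1)(2m+1)}{n(n+1)(2n+1)}\geq\frac{D^2}2\left(\frac mn\right)^3\geq\frac{D^2}{16}>\epsilon~.
\]
This proves the theorem.\qed

\medskip
To compare with Theorem 3 of \citet{KS20}, return to the original units. Its hypotheses imply $1\leq d\leq A$, $D^2>r^{1-k}$ and $\epsilon<\lambda/32$. If $r\geq1$, the first of these gives $D\geq r\geq1$. If $r<1$, the second gives $D>1$. In both cases $\epsilon<\lambda D^2/16$, so Assumption \ref{as:low} holds and that theorem follows from Theorem \ref{thm:low}.

\end{document}
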